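\documentclass[onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\wid}{\mathrm{w}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\avg}{avg}

\begin{document}

\title{Constraint-Coupled Optimization with $\tO(S^{7/5})$ Bits per Agent:\\ a Relaxation and Sketching Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much communication is needed when $N$ agents minimize a sum of private convex costs under private constraints and $S$ coupling constraints. At high accuracy, cutting-plane methods exchange $\tO(S^2)$ bits per agent, and interior-point methods reduce this to $\tO(S^{3/2})$ for linear programs. We prove that, in large networks, $\tO(S^{7/5})$ bits per agent suffice on average for general convex problems. No smoothness, constraint qualification or bound on the multipliers is needed, and the dependence on the accuracy is polylogarithmic. The saving arises because agents are rarely told the price vector. They follow it through short random measurements, decoded with a regularizer built from their own geometry. Each agent obtains its part of the solution from one final local problem, with no averaging. The result also improves the communication complexity of finite-sum convex minimization and of linear programming with many machines.
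\end{abstract}

\section{Introduction}

Two models are prominent in distributed optimization. In the \emph{cost-coupled} model, agents agree on one decision vector. In the \emph{constraint-coupled} model, each of $N$ agents keeps its own decision vector, and the decisions interact through $S$ shared constraints. The second model describes resource allocation, energy management and cooperative predictive control, where $N$ is often much larger than $S$. Checking that a proposed allocation is feasible costs $\tO(S)$ bits per agent, where $\tO$ hides polylogarithmic factors. We ask how much it costs to \emph{find} an optimal allocation.

Notarnicola and Notarstefano \cite{NN} solved the general convex problem by relaxing the coupling constraints, which amounts to restricting the prices to a compact set. Their agents exchange only vectors of length $S$ and recover a primal solution without averaging. The guarantee is asymptotic. Primal-dual schemes \cite{CNS}, tracking methods \cite{FNNP}, accelerated methods \cite{Yar} and stochastic dual methods \cite{DT} also exchange vectors of length $S$. Where iteration bounds are available, they are polynomial in the inverse accuracy or in a condition number.

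The study of the number of bits goes back to \cite{TL}. A cutting-plane method \cite{Vai} applied to the dual reaches high accuracy in $\tO(S)$ iterations, hence with $\tO(NS^2)$ bits. Savings are known when each agent touches few constraints \cite{Dong,Gha}. To our knowledge, no better high-accuracy bound has been published for general convex agents. For linear programs, following \cite{VWW}, Ghadiri et al.\ \cite{Gha} obtained $\tO(NS^{3/2}+S^2)$ bits by distributing the interior-point method of \cite{LS}. The exponent $3/2$ reflects $\tO(\sqrt S)$ iterations, each of which sends a full vector to every agent.

The contribution of this paper is an algorithm that uses
\[
\tO(NS^{7/5})+\text{(a polynomial in $S$ and in the size of one agent's data)}
\]
bits, up to logarithmic factors in the second term. It has three features: (i) it applies to the whole convex class of \cite{NN}, given finite descriptions of the data, and needs no Slater condition; (ii) for large $N$ it improves on the interior-point exponent even for linear programs; (iii) each agent obtains its decision from a single local minimization. We count communication only, and we do not claim that $7/5$ is optimal.

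Several ingredients are borrowed. Random committees come from Clarkson \cite{Cla}. Sketches are used to monitor slacks in \cite{BLSS}, and local convex alarm regions appear in \cite{SSK}. Our inner search is related to level methods \cite{BN}, contracting methods \cite{DN} and ball-oracle acceleration \cite{Car}. Gaussian perturbations are viewed as regularizers in \cite{ALST}, and the debiasing of a convex decoder is familiar from \cite{JM}. We also use the universal barrier \cite{NeNe}, dual smoothing \cite{Nes} and the mean-width estimates of \cite{Mil,BK}. The new step is to give every convex agent one regularizer that controls both the progress of the optimization and the compressibility of price changes (Lemma~\ref{lem:reg}).

Section~\ref{sec:setup} states the problem, the algorithm and the main theorem. Section~\ref{sec:geom} passes to the dual and develops the geometry. Section~\ref{sec:proof} completes the proof, and Section~\ref{sec:lp} treats linear programs.

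\section{Distributed Set-up and Optimization Algorithm}
\label{sec:setup}

\subsection{Constraint-Coupled Set-up}

The problem of interest is
\begin{equation}
\min_{x_1\in X_1,\dots,x_N\in X_N}\ \sum_{i=1}^N f_i(x_i)
\qquad\text{subj.\ to}\qquad \sum_{i=1}^N g_i(x_i)\preceq 0,
\label{eq:primal}
\end{equation}
where $f_i:\R^{n_i}\to\R$, $g_i:\R^{n_i}\to\R^S$ and $S\ge2$. Its optimal cost is $f^\star$.

\begin{assumption}
\label{ass:convex}
Problem~\eqref{eq:primal} is feasible. The sets $X_i$ are compact and convex. The functions $f_i$ and all components of $g_i$ are convex, and their absolute values are at most $1$ on $X_i$.
\end{assumption}

The last requirement only fixes units. Affine equalities are allowed, as pairs of inequalities.

\begin{assumption}
\label{ass:bits}
The data $(X_i,f_i,g_i)$ are determined by a string of at most $B$ bits, known to agent $i$ only, through an arbitrary decoding rule known to all.
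\end{assumption}

We use the coordinator model of \cite{VWW,Gha}. One node, the \emph{leader}, has a private channel to every agent. All bits are counted in both directions, so a message sent to everyone is counted $N$ times. Local computation is unrestricted. On a connected graph any node can be the leader, and routing multiplies the cost by at most $\tO(\text{diameter})$.

For $0<\eps\le1/2$, we say that $x_1\in X_1,\dots,x_N\in X_N$ form an \emph{$\eps$-solution} if
\[
\sum_i f_i(x_i)\le f^\star+\eps,\qquad \sum_i g_i(x_i)\preceq\eps\1 .
\]

\subsection{Relaxation and Sketched Price Tracking}

The algorithm, which we call RSPT, searches for a price $\mu$ in the box $\mathcal M=[0,M]^S$, where $M=3N/\eps$. The response of agent $i$ to a price is a solution of
\begin{equation}
q_i(\mu)=\min\Big\{f_i(x_i)+\mu^\top y_i+\tfrac{\kappa}{2}\|y_i\|^2:\ x_i\in X_i,\ g_i(x_i)\preceq y_i\preceq\1\Big\},\qquad \kappa=\frac{\eps}{NS}.
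\label{eq:local}
\end{equation}

Informally, each agent reports a tangent to its dual function. The agent is \emph{quiet} at the prices where this tangent remains accurate. The leader can estimate the total error of the quiet agents by sampling, so it only has to find the agents that stop being quiet. A random committee marks out a region in which these agents are rare. An agent \emph{discloses} when it sends its $B$ bits to the leader.

The table gives the structure of the algorithm. It is written for the rescaled price problem of Theorem~\ref{thm:price}, and its parameters are listed in \eqref{eq:params}.

\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
\textbf{Distributed Algorithm} RSPT

\smallskip
\textbf{For} $G=3,3/2,3/4,\dots$, as long as $G\ge\eps$ (a \emph{phase}):
\begin{enumerate}
\item \textbf{Gather} all tangents at the current base point, initially $0$. Draw a committee, which discloses. Set $\beta=\eta/8$ and let the center $c$ be the rounded minimizer of the barrier~\eqref{eq:barrier}.
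\item \textbf{While} $\beta<S^3L/G$ (a \emph{round}):
\begin{enumerate}
\item \textbf{Send} $c$ and random test points to all agents, and \textbf{gather} their measurement matrices.
\item \textbf{Search} for the next center, with weight $1.02\beta$, by (S1)--(S3). Agents track the search through measurements and disclose if they may cease to be quiet.
\item \textbf{Update} $c$ to the rounded result and $\beta$ to $1.02\beta$.
\end{enumerate}
\item \textbf{Send} $c$ and test points, and choose the next base point by Lemma~\ref{lem:phase}.
\end{enumerate}
\textbf{Output}: each agent solves \eqref{eq:local} at the price given by the last center.
\end{minipage}}
\end{center}

The search moves its iterate $\tO(S^{4/5})$ times, always towards a point close to a \emph{pivot}. The pivot changes only $\tO(S^{2/5})$ times and is sent in full. Deviations from the pivot are compressible enough that an average agent needs the full iterate only $\tO(S^{2/5})$ times.

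\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{ass:convex} and~\ref{ass:bits} hold. There is an absolute constant $C$ such that RSPT exchanges at most
\[
\big(N S^{7/5}+(SB)^C\big)\cdot C\log^{C}(NSB/\eps)
\]
bits and, with probability at least $0.9$, the outputs of the agents form an $\eps$-solution of \eqref{eq:primal}.
\end{theorem}
\begin{proof}
See Section~\ref{sec:mainproof}.
\end{proof}

\begin{remark}
Once $N\ge(SB)^C$, the average cost per agent is $\tO(S^{7/5})$. The dimension and complexity of the local problems then enter only through $\log B$.
\end{remark}

\section{Algorithm Analysis: Relaxation, Duality and Geometry}
\label{sec:geom}

\subsection{Relaxation and Primal Recovery}

As in \cite{NN}, restricting the prices corresponds to penalizing violations of the coupling constraints. We can afford a very large box and a very small $\kappa$, because only their logarithms will matter.

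\begin{lemma}
\label{lem:recovery}
There is $\eps'\ge(\eps/(NS))^{O(1)}$ with the following property. If $\hat\mu\in\mathcal M$ maximizes $q=\sum_iq_i$ over $\mathcal M$ to within $\eps'$, then the solutions of \eqref{eq:local} at $\hat\mu$ form an $\eps$-solution.
\end{lemma}
\begin{proof}
By strong convexity in $y_i$, the function $q_i$ has the $(1/\kappa)$-Lipschitz gradient $y_i(\mu)$. Put $y=\sum_i y_i(\hat\mu)$. For $\mu\in\mathcal M$ and $t\in(0,1]$, comparing $\hat\mu$ with $\hat\mu+t(\mu-\hat\mu)$ gives
\[
t\,(\mu-\hat\mu)^\top y\le\eps'+t^2NSM^2/(2\kappa).
\]
With $t=\kappa\eps/(2NSM^2)$ and $\eps'=t\eps/4$ we get $(\mu-\hat\mu)^\top y\le\eps/2$. Inserting an optimal solution of \eqref{eq:primal} into \eqref{eq:local}, with $y_i=g_i(x_i)$, gives $q(\hat\mu)\le f^\star+\eps/2$. Hence the responses to $\hat\mu$ satisfy
\[
\textstyle\sum_if_i(x_i)+\mu^\top y\le f^\star+\eps\qquad\text{for all }\mu\in\mathcal M .
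\]
Taking $\mu=0$ bounds the cost. Taking $M$ times a coordinate vector shows that each component of $y$ is at most $(2N+\eps)/M\le\eps$. Finally, $\sum_ig_i(x_i)\preceq y$.
\end{proof}

The rest of the analysis proves the following result on cost-coupled problems. Here $\B$ is the Euclidean unit ball of $\R^S$.

\begin{theorem}
\label{thm:price}
Let agent $i$ hold a convex $1$-Lipschitz function $h_i:\R^S\to\R$ described by $B$ bits. Suppose that $F=\frac1N\sum_ih_i$ has a minimizer $\mu^\star\in\B$, and let $F^\star=F(\mu^\star)$. With a number of bits of the form given in Theorem~\ref{thm:main}, and with probability at least $0.9$, all agents obtain a point $c$ with $F(c)\le F^\star+\eps$.
\end{theorem}

\emph{Conventions.} Let $L=\lceil C_*\log(NSB/\eps)\rceil$, where $C_*$ is a large absolute constant. Implied constants never depend on $C_*$. A quantity is \emph{polynomial} if it is at most $(NSBL/\eps)^{O(1)}$, and \emph{negligible} if it is at most $e^{-L}$ times a polynomial quantity. We take $C_*$ so large that negligible terms are below all inverse-polynomial tolerances used below, and that the logarithms of the polynomial quantities that occur are at most $L/100$. \emph{Rounding} is to the grid $e^{-L}\mathbb Z$, so each transmitted number takes $O(L)$ bits.

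With $W=S\log^{O(1)}(S+1)$ as in Fact~\ref{fact:mm}, the parameters are
\begin{equation}
\begin{gathered}
E=S^{3/5},\quad \lambda=S^{-1/5},\quad k=\lceil S^{2/5}L^2\rceil,\quad \sigma=\frac1{128\sqrt{2SE}},\quad J=\lceil L/\sigma\rceil,\quad \Omega=WL^2,\\
\Pi=\lceil L^4(J+\Omega/E)\rceil,\qquad n=B^2\Pi^3SL^2,\qquad \eta=n^{-2},\qquad \delta=\eps/(S^3L^2).
\end{gathered}
\label{eq:params}
\end{equation}

\subsection{Quiet Sets and the Committee}

A phase begins with affine functions $\ell_i$, known to the leader. Each $\ell_i$ is a rounded tangent of $h_i$, lowered by a negligible amount so that the \emph{regret} $r_i=h_i-\ell_i$ is nonnegative on $2\B$. The regrets are convex and $3$-Lipschitz. We maintain the invariant
\begin{equation}
\frac1N\sum_{i=1}^N r_i(\mu^\star)\le G,
\label{eq:invariant}
\end{equation}
which holds with $G=3$ for tangents at $0$. The \emph{quiet set} of agent $i$ is
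\[
K_i=\{\mu\in2\B: r_i(\mu)\le\tau\},\qquad \tau=100\,nLG .
\]
The committee consists of $n$ independent uniform indices. We write $K$ for the intersection of their quiet sets and $\avg$ for the average over the committee, with multiplicity.

\begin{lemma}
\label{lem:committee}
Assume \eqref{eq:invariant}. Fix a family of $\exp(O(\Pi SL))$ functions from $\{1,\dots,N\}$ to $[0,1]$ before the committee is drawn. Except with probability $1/(40L)$:
\begin{enumerate}[label=(\roman*)]
\item $\mu^\star+\eps\B\subseteq K$;
\item for every function in the family, the committee average and the population average differ by at most $1/(B\Pi)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Markov's inequality, some member has $r_i(\mu^\star)>\tau/2$ with probability at most $2nG/\tau=1/(50L)$. Otherwise (i) holds, because $3\eps\le\tau/2$. Statement (ii) follows from Hoeffding's inequality and a union bound, since $n/(B\Pi)^2=\Pi SL^2$.
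\end{proof}

We assume (i) from now on. The family is specified in Section~\ref{sec:mainproof}.

\subsection{A Regularizer for Each Agent}

Let $\xi$ denote a standard Gaussian vector in $\R^S$, and let $\wid(Q)=\E\sup_{q\in Q}\ip{q}{\xi}$ be the Gaussian width. It is invariant under translations. By Jensen's inequality, a nonnegative sublinear function $\gamma$ is $\sqrt{2\pi}\,\E\gamma(\xi)$-Lipschitz.

We use the following estimate. It is the product of the $M^*$-bound of \cite{Mil} and the $M$-bound of \cite{BK}, which both hold in isotropic position and do not require symmetry.

\begin{fact}
\label{fact:mm}
There is $W$ with $S\le W\le O(S\log^{O(1)}(S+1))$ such that, for every convex body $P\subset\R^S$ with centroid $0$ and polar $P^\circ$, some invertible matrix $T$ satisfies $\wid(T^\top P)=1$ and $\wid(T^{-1}P^\circ)\le W/2$.
\end{fact}

Fix $c$ in the interior of $K_i$. Let $\gamma_i$ be the gauge of $K_i-c$, let $P_i=(K_i-c)^\circ$, and let $b_i$ be the centroid of $P_i$. Let $\|\cdot\|_i$ be the norm whose unit ball $Q_i$ is the convex hull of $\pm(P_i-b_i)^\circ$. For $\mu\in K_i$,
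\begin{equation}
\|\mu-c\|_i\le\max_{a\in P_i}\ip{a-b_i}{\mu-c}\le1-\ip{b_i}{\mu-c}.
\label{eq:size}
\end{equation}
Choose $T_i$ for $P_i-b_i$ as in Fact~\ref{fact:mm}, by a fixed rule, and put $|\theta|_*=\max_{q\in Q_i}\ip{\theta}{T_i^{-1}q}$. Then
\begin{equation}
\E\gamma_i(T_i\xi)=1,\qquad \E|\xi|_*\le W .
\label{eq:position}
\end{equation}
The regularizer of agent $i$ is defined by
\[
V_i(\theta)=W\,\E e^{|\theta+\xi|_*/W}+\tfrac12\|\theta\|^2,\qquad
R_i(\mu)=\max_\theta\big\{\ip{\theta}{T_i^{-1}(\mu-c)}-V_i(\theta)\big\}.
\]
The function $V_i$ is finite, even and $1$-strongly convex. Thus $R_i$ is convex, superlinear and minimized at $c$, and its gradient is $\|T_i^{-1}\|^2$-Lipschitz. Its Bregman divergence is $D_i(z,v)=R_i(z)-R_i(v)-\ip{\nabla R_i(v)}{z-v}$.

If $K_i\supseteq c+(\delta/8)\B$, then $Q_i\supseteq(\delta/16)\B$. Since also $\gamma_i\ge\|\cdot\|/4$, it follows from \eqref{eq:position} that $\|T_i\|$ and $\|T_i^{-1}\|$ are polynomial. Rounding points of $3\B$ then changes $D_i$ negligibly.

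\begin{lemma}
\label{lem:reg}
\begin{enumerate}[label=(\roman*)]
\item If $t=\|\mu-c\|_i$, then $D_i(\mu,c)\le Wt\log(1+t)+O(W)$.
\item For all $z,v$, the set $\{T_i^{-1}(z'-v):D_i(z',v)\le D_i(z,v)\}$ has Gaussian width $O(\omega_i(z,v))$, where
\[
\omega_i(z,v)=D_i(z,v)/\lambda+\lambda\big(D_i(c,v)+W\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Use coordinates in which $c=0$ and $T_i=I$. Gaussian concentration and \eqref{eq:position} give $\E e^{2|\xi|_*/W}=O(1)$, so $-R_i(0)=V_i(0)=O(W)$. By Jensen's inequality $V_i(\theta)\ge We^{|\theta|_*/W}$. Hence $R_i(\mu)\le\sup_{s\ge0}(st-We^{s/W})\le Wt\log(1+t)$, which proves (i).

For (ii), let $\theta=\nabla R_i(v)$, so that $D_i(z',v)=R_i(z')+V_i(\theta)-\ip{\theta}{z'}$. Fenchel's inequality gives
\begin{equation}
\lambda\ip{\xi}{z'}\le D_i(z',v)+V_i(\theta+\lambda\xi)-V_i(\theta)\qquad\text{for all }z'.
\label{eq:fenchel}
\end{equation}
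The function $a(s)=W\,\E e^{|\theta+s\xi|_*/W}$ is convex and nonnegative, and $a(2)\le We^{|\theta|_*/W}\,\E e^{2|\xi|_*/W}=O(V_i(\theta))$. Since the variances of independent Gaussians add, and $\lambda\le1$,
\[
\E V_i(\theta+\lambda\xi)-V_i(\theta)=a\big(\sqrt{1+\lambda^2}\big)-a(1)+\tfrac{\lambda^2}{2}S\le\tfrac{\lambda^2}{2}\big(a(2)+S\big)=O\big(\lambda^2V_i(\theta)\big).
\]
Moreover $V_i(\theta)=D_i(0,v)+V_i(0)$. Taking the supremum over the given set in \eqref{eq:fenchel}, and then the expectation, proves (ii).
\end{proof}

\subsection{Central Prices}

Lemma~\ref{lem:reg}(i) is useful when the next center is at bounded distance in the norms $\|\cdot\|_i$. We enforce this on average with a barrier.

Call a point $c$ and a square matrix $A$ \emph{admissible} if $\E\dist(c+A\xi,K_i)\le e^{-L}$ for every committee member. Admissible pairs form a compact convex set, and admissibility depends on $A$ only through $AA^\top$. For $c$ in the interior of $K$, let $A(c)$ be the admissible positive definite matrix of largest determinant. Define
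\begin{equation}
\varphi_0(c)=-\log\det A(c),\quad \varphi_i(c)=\log\vol\big((K_i-c)^\circ\big),\quad \varphi=\varphi_0+\avg\varphi_i,\quad \psi_\beta=\beta F+\varphi .
\label{eq:barrier}
\end{equation}
These functions are convex, and $\varphi$ tends to infinity at the boundary of $K$. The leader knows $\varphi$.

\begin{lemma}
\label{lem:barrier}
Let $c$ be interior to $K$, $A=A(c)$, $\mu\in K$ and $c_t=(1-t)c+t\mu$. For $0\le t<1$,
\begin{equation}
\varphi(c_t)\le\varphi(c)-2S\log(1-t).
\label{eq:homothety}
\end{equation}
For $0\le t\le1/4$,
\begin{equation}
\varphi(c_t)\le\varphi(c)+8tS-\log\Big(1+\frac{t\|A^{-1}(\mu-c)\|}{2\sqrt L}\Big)-\frac16\avg\min\{1,tS\|\mu-c\|_i\}.
\label{eq:stretch}
\end{equation}
\end{lemma}
\begin{proof}
The pair $(c_t,(1-t)A)$ is admissible and $K_i-c_t\supseteq(1-t)(K_i-c)$. This gives \eqref{eq:homothety}.

For \eqref{eq:stretch}, assume $\mu\ne c$. Let $\hat a$ be the unit vector along $A^{-1}(\mu-c)$ and let $A'=(\mu-c)\hat a^\top/(4\sqrt L)$. The pair $((c+\mu)/2,A')$ is admissible, since the expected distance to the segment $[c,\mu]$ is at most $\E(|\xi_1|-2\sqrt L)_+\le e^{-L}$. By convexity, $(c_t,(1-2t)A+2tA')$ is admissible. Computing the determinant gives
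\[
\varphi_0(c_t)\le\varphi_0(c)+4tS-\log\big(1+t\|A^{-1}(\mu-c)\|/(2\sqrt L)\big).
\]

Next let $a$ be uniform on $P_i$ and $Y=1-\ip{a}{\mu-c}\ge0$. The map $a\mapsto a/(1-t+tY)$ sends $P_i$ onto $(K_i-c_t)^\circ$ and has Jacobian $(1-t+tY)^{-S-1}$. As $1-t+tY\ge(1-t)(1+tY)$,
\[
\varphi_i(c_t)-\varphi_i(c)\le4tS+\log\E(1+tY)^{-S-1}.
\]
A halfspace through the centroid of a convex body contains at least a fraction $1/e$ of its volume \cite{Gru}. So, by \eqref{eq:size}, $Y\ge\|\mu-c\|_i$ with probability at least $1/e$. The expectation is therefore at most $1-\frac1{2e}\min\{1,tS\|\mu-c\|_i\}$. Adding the two estimates proves \eqref{eq:stretch}.
\end{proof}

For $0<\beta\le2S^3L/\eps$, we call $c$ \emph{$\beta$-central} if
\begin{enumerate}[label=(C\arabic*)]
\item $\psi_\beta(c)\le\min\psi_\beta+S$;
\item $\psi_\beta((1-t)c+t\mu)\ge\psi_\beta(c)-6tS-\eta$ for all $\mu\in K$ and $t\in[0,1/2]$.
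\end{enumerate}

\begin{lemma}
\label{lem:central}
Condition (C1) implies $\beta(F(c)-F^\star)\le5S$. If $c$ is $\beta$-central and $A=A(c)$, then:
\begin{enumerate}[label=(\roman*)]
\item every $\mu\in K$ with $\beta(F(\mu)-F^\star)\le5S$ satisfies $\avg\|\mu-c\|_i=O(1)$ and $\|A^{-1}(\mu-c)\|=O(S\sqrt L)$;
\item $\|A^{-1}\|\le1/\delta$ and $c+A\B\subseteq K$.
\end{enumerate}
\end{lemma}
\begin{proof}
Comparing $c$ with $(c+\mu^\star)/2$ by (C1) and \eqref{eq:homothety} gives $\beta(F(c)-F^\star)/2\le S+2S\log2$. This is the first claim.

For (i), convexity gives $\beta F(c_t)\le\beta F(c)+5tS$. By (C2), the two subtracted terms in \eqref{eq:stretch} then sum to at most $19tS+\eta$. The choice $t=1/(4S)$ bounds $\|A^{-1}(\mu-c)\|$. The choice $t=\eta/S$ gives $\avg\min\{1,\eta\|\mu-c\|_i\}\le120\eta<1/n$. Thus no minimum equals $1$, and $\avg\|\mu-c\|_i\le120$.

For (ii), apply (i) to all points of the ball around $\mu^\star$ of radius $\min\{\eps,S/\beta\}\ge\eps/(2S^2L)$. This gives $\|A^{-1}\|=O(S^3L^{3/2}/\eps)\le1/\delta$. If a member had $c+A\B\not\subseteq K_i$, some unit vector $a$ would satisfy $\ip{a}{\mu-c}\le\|Aa\|$ on $K_i$. Then $\E\dist(c+A\xi,K_i)\ge\delta\,\E(\xi_1-1)_+>e^{-L}$, contradicting admissibility.
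\end{proof}

By (ii), the points $c_t$ with $t\le1/2$ are at distance at least $\delta/2$ from the boundary of $K$. By \eqref{eq:homothety}, $\varphi$ is $O(S/\delta)$-Lipschitz near them. Hence rounding a central point affects (C1) and (C2) negligibly. In particular, since $F$ varies by at most $4$ on $2\B$, the rounded minimizer of $\varphi$ is $(\eta/8)$-central.

\begin{lemma}
\label{lem:round}
Let $c$ be $\beta$-central with $\beta<S^3L/G$. Put $\psi=\psi_{1.02\beta}$ and $Z=c+(K-c)/4$, and let $u$ minimize $\psi$ on $Z$. Then $\psi(c)-\psi(u)\le1.1S$ and $\beta(F(u)-F^\star)\le5S$. If $p\in Z$ and $\psi(p)\le\psi(u)+\eta/4$, then the rounding of $p$ is $1.02\beta$-central.
\end{lemma}
\begin{proof}
By (C1) and Lemma~\ref{lem:central}, $\psi(c)-\min\psi\le S+0.02\cdot5S=1.1S$. By convexity, $\psi(u)-\min\psi\le\frac34\cdot1.1S$. So $u$ and $p$ satisfy (C1) for $1.02\beta$ with room to spare, and Lemma~\ref{lem:central} bounds $F(u)$.

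Let $p_t=(1-t)p+t\mu$ with $\mu\in K$ and $t\le1/2$. The point $(p_t+3tc)/(1+3t)$ is a convex combination of $p$ and $(3c+\mu)/4$, so it lies in $Z$. Hence $\psi(p_t)+3t\psi(c)\ge(1+3t)(\psi(p)-\eta/4)$. This gives $\psi(p_t)\ge\psi(p)-3.3tS-5\eta/8$, which leaves room for rounding in (C2).
\end{proof}

\section{Algorithm Analysis: Convergence and Communication}
\label{sec:proof}

\subsection{The Search Within a Round}

Fix a round, with $c,Z,\psi,u$ as in Lemma~\ref{lem:round} and $A=A(c)$. The leader uses the regularizer
\[
R(\mu)=\frac{\|A^{-1}(\mu-c)\|^2}{2S}+\avg R_i(\mu),
\]
whose Bregman divergence we denote by $D$. By Lemma~\ref{lem:central}(i), the numbers $\|u-c\|_i$ have committee average $O(1)$, and hence maximum $O(n)$. Lemma~\ref{lem:reg}(i) then gives
\begin{equation}
D(u,c)\le D(2u-c,c)=O(SL+W\log n)\le\Omega .
\label{eq:range}
\end{equation}

A \emph{probe} is a point $\bar p$ at negligible distance from $Z$. Its \emph{region} is $U=\bar p+A\B/64$, which lies in the interior of $K$. Let
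\[
H=\{i:U\not\subseteq K_i\}.
\]
We first study the \emph{ideal execution}, in which the leader is given $H$ and the data of its members at every probe. The leader draws $m$ fresh uniform indices $i_1,\dots,i_m$, which disclose, and forms the convex function
\[
\hat F=\frac1N\sum_{i=1}^N\ell_i+\frac1N\sum_{i\in H}r_i+\frac1m\sum_{l:\,i_l\notin H}r_{i_l}.
\]
It is an unbiased estimate of $F$. On $U$, the sampled terms lie in $[0,\tau]$ and are $3$-Lipschitz. Also $\beta\tau\le(SBL)^{O(1)}$, because $\beta\le2S^3L/G$. By Hoeffding's inequality on a net of $U$, some $m=(SBL)^{O(1)}$ ensures
\begin{equation}
2\beta\,|\hat F-F|\le\eta^2\quad\text{on }U,
\label{eq:surrogate}
\end{equation}
except with negligible probability. We assume \eqref{eq:surrogate} at all probes. Then $\hat\psi=1.02\beta\hat F+\varphi$ is within $\eta^2$ of $\psi$ on $U$.

A \emph{run at level $\Psi$} starts with iterate $p=c$, pivot $v=c$ and counter $j=0$. With $s_j=\Psi+\eta/16+2S(1-\sigma)^j$, it repeats the following steps.
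\begin{enumerate}[label=(S\arabic*)]
\item Form $\hat\psi$ at the probe $\bar p=(1-\sigma)p+\sigma v$.
\item Let $z$ minimize $\hat\psi((1-\sigma)p+\sigma z)$ subject to $z\in Z$ and $D(z,v)\le E$.
\item If the minimum is at most $s_{j+1}-\eta^2$, replace $p$ by $(1-\sigma)p+\sigma z$ and increase $j$ (a \emph{serious step}). Otherwise replace $v$ by the rounding of $z$ (a \emph{null step}).
\end{enumerate}
The problem in (S2) is feasible because $v$ is the rounding of a point of $Z$. The run \emph{succeeds} when $j=J$. It \emph{aborts} if the number of null steps exceeds $2\Omega/E$ or if $D(c,v)>3\Omega$.

\begin{lemma}
\label{lem:search}
Let $\Psi\ge\psi(c)-2S$. A successful run ends with $p\in Z$ and $\psi(p)\le\Psi+\eta/8$. If $\Psi\ge\psi(u)$, the run succeeds.
\end{lemma}
\begin{proof}
If $D(z,v)\le E$, then $\sigma\|A^{-1}(z-v)\|\le\sigma\sqrt{2SE}=1/128$. So all points considered in (S2) lie in $U$. By induction $\psi(p)\le s_j$, and $s_J\le\Psi+\eta/8$.

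Now let $\Psi\ge\psi(u)$. Consider a null step with $D(u,v)\le\Omega$, which holds initially by \eqref{eq:range}. Put $p_z=(1-\sigma)p+\sigma z$ and $p_u=(1-\sigma)p+\sigma u$. Then
\[
\psi(p_z)>s_{j+1}-2\eta^2,\qquad \psi(p_u)\le(1-\sigma)s_j+\sigma\Psi=s_{j+1}-\sigma\eta/16 .
\]
Let $\alpha=\frac12\sqrt{E/\Omega}$ and $p'=p_z+\alpha(p_u-p_z)$. Since $\|A^{-1}(u-z)\|\le2\sqrt{2S\Omega}$, we have $p'\in U$. By convexity and \eqref{eq:params},
\[
\psi(p_z)-\psi(p')\ge\alpha\sigma\eta/32>2\eta^2 .
\]
Thus $\hat\psi(p')<\hat\psi(p_z)$, and $u-z$ is a descent direction in (S2) that stays in $Z$. As $z$ is optimal, every small step in this direction must violate $D(\cdot,v)\le E$. Therefore $D(z,v)=E$ and
\[
D(u,v)-D(u,z)-D(z,v)=\ip{\nabla R(z)-\nabla R(v)}{u-z}\ge0 .
\]
After rounding, the null step reduces $D(u,v)$ by at least $E/2$. Hence $D(u,v)\le\Omega$ throughout, and there are at most $2\Omega/E$ null steps.

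Finally, the expression $D(c,v)+D(2u-c,v)-2D(u,v)$ does not depend on $v$. At $v=c$ it is at most $\Omega$, by \eqref{eq:range}. So $D(c,v)\le3\Omega$, and the run does not abort.
\end{proof}

The leader estimates $\psi(c)$ by a probe at $c$ and bisects the interval $[\hat\psi(c)-3S/2,\ \hat\psi(c)+1/2]$. A run at the upper end succeeds, the lower end is below $\psi(u)$, and an aborted run certifies $\Psi<\psi(u)$. After $2L$ halvings there is a successful level that exceeds $\psi(u)$ by at most a negligible amount. That run supplies the point required in Lemma~\ref{lem:round}.

\subsection{Completing a Phase}

\begin{lemma}
\label{lem:phase}
Let $c$ be $\beta$-central with $\beta\ge S^3L/G$. Then $F(c)-F^\star\le G/4$. From one probe at $c$, the leader can compute a grid point whose tangents satisfy \eqref{eq:invariant} with $G/2$ in place of $G$.
\end{lemma}
\begin{proof}
Put $G'=5S/\beta$, so that $F(c)-F^\star\le G'\le G/4$ and $|\hat F-F|\le G'$ on $U$. Consider the convex body
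\[
\mathcal S=\{\mu\in U:\hat F(\mu)\le\hat F(c)+3G'\},
\]
on which $F\le F^\star+6G'$. By Lemma~\ref{lem:central}(i), it contains both $c$ and $c+\rho(\mu^\star-c)$, for some $\rho\le1$ with $1/\rho=O(S\sqrt L)$.

By John's theorem there are a point $o$ and a centered ellipsoid $\mathcal E$ with $o+\mathcal E\subseteq\mathcal S\subseteq o+S\mathcal E$. Then $\mu^\star-o\in(3S/\rho)\mathcal E$. So $o+t(o-\mu^\star)\in\mathcal S$ for $t=\rho/(3S)$.

The new base point is the rounding $o'$ of $o$. Every subgradient $s$ of $F$ at $o'$ satisfies
\[
t\ip{s}{o'-\mu^\star}\le F\big(o'+t(o'-\mu^\star)\big)-F(o')\le7G'.
\]
Let $s$ be the average slope of the new tangents. Up to a negligible term, the new average regret at $\mu^\star$ is
\[
F^\star-F(o')+\ip{s}{o'-\mu^\star}\le7G'/t=O(S^3\sqrt L/\beta)\le G/4 .\qedhere
\]
\end{proof}

\subsection{Tracking the Price}

To find $H$, we let each agent follow the iterate. We need the following form of Gordon's escape theorem \cite{Gor}; see also \cite[Ch.~9]{Ver}.

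\begin{fact}
\label{fact:gordon}
Let $\mathcal T\subset\R^S$ be bounded and convex, and let $\Phi$ be a $k\times S$ matrix of independent standard Gaussians. For an absolute constant $C_0$, with probability at least $1-2e^{-k/C_0}$, every $d\in\mathcal T-\mathcal T$ satisfies $\|d\|\le C_0(\wid(\mathcal T)+\|\Phi d\|)/\sqrt k$.
\end{fact}

At the start of a round, agent $i$ draws two independent such matrices $\Phi,\Phi'$. It sends the roundings of $\Phi T_i^{-1}$ and $\Phi'T_i^{-1}$ to the leader. After a serious step, the leader returns their rounded products with $p$. At the start of a run, after a null step, and whenever the agent requests it, the leader sends $v$ and the rounding of $p$. We call such a message an \emph{anchor}.

Suppose that $l\ge1$ serious steps, with minimizers $z_1,\dots,z_l$, have occurred since the last anchor, at which the iterate was $p^0$. The pivot has not changed. With $\vartheta=1-(1-\sigma)^l$,
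\[
p=(1-\vartheta)p^0+\vartheta v+T_i\Delta,\qquad \Delta=\vartheta\,T_i^{-1}(\bar z-v),\qquad \bar z=\frac{\sigma}{\vartheta}\sum_{a=1}^l(1-\sigma)^{l-a}z_a .
\]
Thus the agent knows vectors $y,y'$ that equal $\Phi\Delta,\Phi'\Delta$ up to negligible errors. It decodes as follows.
\begin{enumerate}[label=(T\arabic*)]
\item Among the vectors $\tilde\Delta=\vartheta T_i^{-1}(\tilde z-v)$ with $\|\Phi\tilde\Delta-y\|\le1$, choose one that minimizes $D_i(\tilde z,v)$.
\item If $\|y'-\Phi'\tilde\Delta\|>k/L$, request an anchor. Otherwise estimate $\Delta$ by $\hat\Delta=\tilde\Delta+\Phi'^\top(y'-\Phi'\tilde\Delta)/k$.
\end{enumerate}
In both cases the agent obtains an estimate $\hat p$ of $p$.

\begin{lemma}
\label{lem:track}
Suppose that $K_i\supseteq c+(\delta/8)\B$ and that the run is independent of $\Phi,\Phi'$. Except with negligible probability, $\gamma_i(\pm(\hat p-p))\le1/8$ throughout the run, and the number of requests is at most
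\begin{equation}
\Lambda_i=\min\Big\{\Pi,\ S^{-2/5}\,\sigma\sum_{\text{serious steps}}\omega_i(z,v)\Big\}.
\label{eq:load}
\end{equation}
\end{lemma}
\begin{proof}
We establish the estimates for a fixed anchor time and a fixed current time. A union bound over all pairs then covers the anchor times chosen by the agent.

Put $d=\Delta-\tilde\Delta$ and $\bar\omega=\sigma\sum_{a=1}^l\omega_i(z_a,v)$. The vector $\Delta$ is feasible in (T1). So $\|\Phi d\|\le2$, and both $\Delta$ and $\tilde\Delta$ belong to
\[
\mathcal T=\{\vartheta T_i^{-1}(z'-v):D_i(z',v)\le D_i(\bar z,v)\},
\]
which does not depend on $\Phi$. By Lemma~\ref{lem:reg}(ii) and the convexity of $\omega_i(\cdot,v)$, we have $\wid(\mathcal T)=O(\bar\omega)$. Fact~\ref{fact:gordon} gives
\begin{equation}
\|d\|=O\big((\bar\omega+1)/\sqrt k\big).
\label{eq:residual}
\end{equation}

The vector $d$ is independent of $\Phi'$. The case $d=0$ is immediate, so let $\hat d=d/\|d\|$ and $\chi=\|\Phi'\hat d\|$. By rotation invariance, for a standard Gaussian vector $\xi$,
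\[
\Big(\frac{\Phi'^\top\Phi'}{k}-I\Big)d=\Big(\frac{\chi^2}{k}-1\Big)d+\frac{\chi\|d\|}{k}\big(\xi-\ip{\xi}{\hat d}\hat d\big).
\]
The left side is $\hat\Delta-\Delta$, up to a negligible error. By \eqref{eq:position}, the function $\gamma_i(T_i\,\cdot)$ has Gaussian mean $1$ and is $O(1)$-Lipschitz. Except with negligible probability, $|\chi^2/k-1|=O(\sqrt{L/k})$, while $\gamma_i(\pm T_i\xi)$ and $|\ip{\xi}{\hat d}|$ are $O(\sqrt L)$. Therefore, up to a negligible term,
\[
\gamma_i\big(\pm T_i(\hat\Delta-\Delta)\big)=O\big(\|d\|\sqrt{L/k}\big).
\]

If (T2) makes no request, then $\|d\|\le2\sqrt k/L$, and the error is $O(L^{-1/2})\le1/8$. Immediately after an anchor the error is negligible. If (T2) makes a request, then $\|d\|\ge\sqrt k/(2L)$. By \eqref{eq:residual} and $k/L\ge S^{2/5}L$, this forces $\bar\omega\ge S^{2/5}$. Different requests involve disjoint sets of serious steps, and there are at most $J\le\Pi$ such steps. This proves \eqref{eq:load}.
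\end{proof}

\subsection{Proof of Theorems~\ref{thm:price} and~\ref{thm:main}}
\label{sec:mainproof}

\emph{Convergence of the ideal execution.} There are at most $L$ phases, with at most $L$ rounds each and $2L+1$ runs per round. A run has at most $J+2\Omega/E+1$ probes. Lemmas~\ref{lem:round} and~\ref{lem:search} keep $c$ central, and Lemma~\ref{lem:phase} maintains \eqref{eq:invariant}. The last phase has $G<2\eps$, so its final center satisfies $F(c)\le F^\star+\eps$.

\emph{Finding $H$.} With every center $c$, the leader sends $7L$ test points, which are roundings of independent copies of $c+A\xi/4$. The total number of test points and probes is at most $\Pi$. An agent discloses in either of two cases:
\begin{enumerate}[label=(\alph*)]
\item some test point is not in $K_i$;
\item at some probe, $\gamma_i\big((1-\sigma)\hat p+\sigma v-c\big)>3/4$.
\end{enumerate}
After it has disclosed, the leader can simulate it, and it only needs to receive the final center.

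Suppose $c+A\B/8\not\subseteq K_i$. Then some unit vector $a$ satisfies $\ip{a}{\mu-c}\le\|Aa\|/8$ on $K_i$. Each test point violates this inequality with probability at least $\Pr(\xi_1\ge1)>0.15$. So, except with negligible probability, every agent that passes (a) has $K_i\supseteq c+A\B/8\supseteq c+(\delta/8)\B$.

The ideal execution does not depend on the test points or on the measurement matrices, so Lemma~\ref{lem:track} applies along it. An agent that also passes (b) has $\gamma_i(\bar p-c)\le7/8$. Since $\gamma_i\le1/8$ on $A\B/64$, it has $U\subseteq K_i$. Hence all members of $H$ have disclosed. The leader computes $H$ exactly from their data and ignores false alarms. By induction over the probes, the real and ideal executions coincide.

\emph{The family in Lemma~\ref{lem:committee}.} It contains two kinds of functions of $i$. The first kind are the indicators of $\mu\notin K_i$, for grid points $\mu\in3\B$. The second kind are the functions $\Lambda_i/\Pi$ from \eqref{eq:load}, for every grid center $c\in3\B$ and every sequence of at most $J$ pairs $(z,v)$ of grid points of $3\B$. Here we put $\Lambda_i=0$ if $K_i\not\supseteq c+(\delta/8)\B$. The family has size $\exp(O(\Pi SL))$ and does not depend on the committee.

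\emph{Cost of disclosures.} By Lemma~\ref{lem:committee}(ii), a grid point of $K$ lies outside at most $N/(B\Pi)$ quiet sets. For a committee member, $\gamma_i(A\xi)\le1+\dist(c+A\xi,K_i)/\delta$. By admissibility and Markov's inequality, this is at most $2$ except with negligible probability. So the test points lie in $K$, and each causes at most $N/(B\Pi)$ disclosures.

For a probe $\bar p$, the rounding of $c+2(\bar p-c)$ lies in $K$. An agent that passed (a) and whose quiet set contains this point has $\gamma_i(\bar p-c)<5/8$, so it passes (b). Thus each probe also causes at most $N/(B\Pi)$ disclosures. Rules (a) and (b) therefore cost $O(N)$ bits in total. Committees and samples cost $(SBL)^{O(1)}$ bits.

\emph{Cost of anchors.} At every serious step, including those of runs that later abort, $D(z,v)\le E$ and $D(c,v)\le3\Omega$. Hence
\[
\avg\omega_i(z,v)\le E/\lambda+\lambda(3\Omega+W)=S^{4/5}L^{O(1)} .
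\]
Since $\sigma J\le2L$, we get $\avg\Lambda_i\le S^{2/5}L^{O(1)}$. Rounding the points $z$ changes $\Lambda_i$ negligibly. By Lemma~\ref{lem:committee}(ii), the population average of $\Lambda_i$ exceeds the committee average by at most $2$. So a run generates $NS^{2/5}L^{O(1)}$ requests. Null steps add $O(\Omega/E)=S^{2/5}L^{O(1)}$ anchors per agent.

\emph{Total.} Up to factors $L^{O(1)}$, an average agent exchanges the following numbers of bits.
\begin{center}
\begin{tabular}{ll}
\hline
Tangents, centers and test points & $S$\\
Measurement matrices & $kS\approx S^{7/5}$\\
Measurements and control bits & $k\Pi\approx S^{6/5}$\\
Anchors & $S^{2/5}\cdot S=S^{7/5}$\\
\hline
\end{tabular}
\end{center}
The failure probability is at most $L\cdot1/(40L)$ plus a negligible term. We stop the protocol if it would exceed its budget, so the bound on the bits always holds. This proves Theorem~\ref{thm:price}.

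For Theorem~\ref{thm:main}, note that $q_i$ is concave and $\sqrt S$-Lipschitz on $\R^S$. With $\mu=\sqrt SM\nu$, define
\[
h_i(\nu)=\frac{-q_i(\mu)+2\sqrt S\,\dist(\mu,\mathcal M)}{3SM}.
\]
These functions are convex and $1$-Lipschitz. Projecting $\mu$ onto $\mathcal M$ does not increase them, so their average has a minimizer in $\B$. Apply Theorem~\ref{thm:price} with accuracy $\eps'/(3SMN)$, which changes $L$ by a constant factor. Each agent rescales the result, projects it onto $\mathcal M$ and solves \eqref{eq:local}. Lemma~\ref{lem:recovery} completes the proof.\hfill$\square$

\subsection{Discussion of the Exponent and of the Model}

The exponent balances three costs, each measured in vectors of length $S$. The measurement matrices cost $k$. With a Bregman ball of radius $E$, the null steps cost about $S/E$. This ball has Gaussian width about $\sqrt{SE}$, so the requests cost about $\sqrt{SE}/k$. The sum is smallest at $E=S^{3/5}$ and $k=S^{2/5}$. Both the sketch and the pivot are needed in this balance. Taking $k=1$ gives $S^{2/3}$ vectors at best, and taking $E=S$ gives $S^{1/2}$.

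The theorem concerns communication complexity and does not provide a practical solver. We give no running-time bound, and the additive polynomial has large degree. Unlike the method of \cite{NN}, RSPT needs a leader, and up to $N/B+(SBL)^{O(1)}$ agents reveal their data. Since all data can be collected with $NB$ bits, the result is of interest when $B\gg S^{7/5}$. This is the case, for example, when each agent has $S$ variables that enter the coupling constraints through a dense matrix.

\section{Application to Distributed Linear Programming}
\label{sec:lp}

Consider the linear program
\begin{equation}
\min\ \sum_{i=1}^Nc_i^\top x_i\qquad\text{subj.\ to}\qquad\sum_{i=1}^NA_ix_i=b,\quad x_i\succeq0,
\label{eq:lp}
\end{equation}
with $S$ equations and integer data. Agent $i$ holds $c_i$ and the $n_i$ columns of $A_i$, and agent $1$ also holds $b$. As in \cite{Gha}, the feasible set is nonempty and lies in a ball of known radius $\varrho$ around the origin.

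\begin{corollary}
Suppose that the entries, the numbers $n_i$, $\varrho$ and $1/\eps$ are bounded in magnitude by a fixed power of $S$. With probability at least $0.9$, the agents obtain $x_i\succeq0$ with $\|\sum_iA_ix_i-b\|_\infty\le\eps$ and cost at most $\eps$ above the optimum of \eqref{eq:lp}, using $\tO(NS^{7/5}+S^{O(1)})$ bits.
\end{corollary}
\begin{proof}
Take $X_i=[0,\varrho]^{n_i}$ and write the equations as $2S$ inequalities. Divide the costs, the constraints and $\eps$ by a fixed power of $S$, so that Assumption~\ref{ass:convex} holds. Then $B=S^{O(1)}$, and Theorem~\ref{thm:main} applies.
\end{proof}

For well-conditioned instances in this regime, \cite[Theorem~1.10]{Gha} gives $\tO(NS^{3/2}+S^2)$ bits. That bound remains better for small networks. The corollary improves on it by a factor $S^{1/10}$, up to logarithms, once $N$ exceeds a fixed power of $S$.

\section{Conclusions}

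In a large network, a convex problem with $S$ coupling constraints can be solved to high accuracy with $\tO(S^{7/5})$ bits per agent. An average agent exchanges the equivalent of $\tO(S^{2/5})$ price vectors, fewer than the $\tO(\sqrt S)$ iterations of the interior-point approach. Its decision is then the solution of one local problem. To our knowledge, the existing lower bounds \cite{VWW,Gha} give only a cost per agent that is linear in $S$ for large $N$. The true exponent between $1$ and $7/5$ remains open.

\end{document}
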